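\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bc}{\bm{c}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of sparse recovery for Legendre expansions\\ using a truncated Gram matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Tran and Webster that a Legendre matrix built from $m\gtrsim s^2\times\textit{log factors}$ uniform samples has the restricted eigenvalue property of order $s$, whatever the polynomial degrees. Their proof is a chaining argument. Ours deletes the rows on which the envelope of the Legendre system is large, and applies one Chernoff bound to the entries of the remaining Gram matrix. The same few lines work in every dimension $d$. For $N$ polynomials, fixed restricted eigenvalue parameters and failure probability $\gamma$, they give the sufficient condition
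$$
m\ge C^d s^2\log^d(2s)\log(2N/\gamma).
$$
The explicit form of this condition implies both the univariate and the multivariate theorem of Tran and Webster, including their dependence on every parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing \cite{CRT06,Donoho06} allows a function with few nonzero coefficients in an orthonormal basis to be computed from a small number of its values. This paper concerns the Legendre basis, with the values taken at uniformly distributed points.

Let $\varrho$ be the uniform probability measure on $\cU=(-1,1)^d$, and let $\{L_j\}_{j\in\cJ}$ be tensor product Legendre polynomials, normalized in $L^2(\varrho)$. The index set $\cJ\subset\mathbb{N}_0^d$ is any set of finite size $N$. Independent samples $\by_1,\dots,\by_m$ from $\varrho$ define the matrix
\begin{equation}\label{defA}
\bA:=\Bigl(\frac{L_j(\by_i)}{\sqrt m}\Bigr)_{1\le i\le m,\ j\in\cJ}\in\R^{m\times N}.
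\end{equation}
One asks how large $m$ must be for every $s$-sparse vector $\bc\in\R^N$ to be the unique solution of
\begin{equation}\label{l1}
\min_{\bz\in\R^N}\|\bz\|_1\quad\text{subject to}\quad\bA\bz=\bA\bc .
\end{equation}

For an orthonormal system bounded by $\Theta$, it suffices that $m\gtrsim\Theta^2s\times\text{log factors}$, see \cite{RV08,Bou14,CDTW18}. For $N$ univariate Legendre polynomials, however, $\Theta^2\ge 2N-1$, so this condition asks for more samples than there are unknowns. Two remedies are to precondition and sample from the Chebyshev measure \cite{RW12}, or to pass to weighted sparsity \cite{RW16,CDTW18}. Tran and Webster \cite{TW} showed that neither is needed if $m$ may be quadratic in $s$. Their main results, \cite[Theorems 3.2 and 4.2]{TW}, establish a restricted eigenvalue property for $\bA$, and hence uniform recovery, when
\begin{equation}\label{intro:TW}
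m\gtrsim s^2\log^2(s)\log^2(N)\log^{4d-4}(m),
\end{equation}
with a constant depending on $d$. Their proof builds nets by Maurey's method on a class of ``preferable'' sample sets, approximates each expansion by level sets at many scales, and needs a further series of volume estimates when $d>1$. We know of no other proof of these theorems. The later arguments of \cite{BDJR21,BIK26} sharpen the theory for matrices with bounded entries, and also work across many scales.

In this paper, we prove the same property under the condition
\begin{equation}\label{intro:new}
m\gtrsim s^2\log^d(s)\log(N).
\end{equation}
The precise statement is Theorem \ref{thm:main}. It has two features.
\begin{enumerate}
\item Its proof takes less than a page and treats all dimensions at once. The only result quoted is Bernstein's classical pointwise bound for Legendre polynomials, which is also the starting point of \cite{TW}.
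\item It implies both theorems of \cite{TW} as stated there. Its constants are explicit, and the dependence on the distortion $\delta$ improves from $\delta^{-12}$ to $\delta^{-2}$, up to logarithms.
\end{enumerate}

The approach rests on the observation that a bound quadratic in $s$ leaves room to work entry by entry. It is enough to know each entry of a Gram matrix to accuracy about $1/s$, and about $s^2$ samples determine a mean to that accuracy when the variance is bounded. The only obstacle is the heavy tail of the Legendre envelope, whose fourth moment is just barely infinite. We remove the tail by deleting rows, which can only decrease $\|\bA\bz\|_2$.

Each of these devices is known. The entrywise criterion is that of van de Geer and B\"uhlmann \cite[Section 10.1]{vdGB09}. Truncation is used to bound random quadratic forms from below by Oliveira \cite{Oli13} and by van de Geer and Muro \cite{vdGM14}. Restricting a system to a set on which it is bounded appears in \cite{CP11,HD15}. Our exponential moment bound is a variant of Catoni's \cite{Cat12}; for moments of order less than two, see \cite{BCL13,CJLX20}. What we add is that, together, they suffice for the theorems of \cite{TW}.

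Section \ref{sec:REP} recalls the restricted eigenvalue property and the entrywise criterion. Section \ref{sec:main} proves the main theorem and deduces the results of \cite{TW}. Section \ref{sec:conclusion} closes with brief comments. Logarithms are natural, and $\E f=\int_\cU f\,d\varrho$ for a function $f$ on $\cU$.

\section{Restricted eigenvalue property via entrywise estimates}\label{sec:REP}

Throughout, $s$ is an integer with $1\le s\le N$, $\alpha>1$ and $0<\delta<1$. Write $\bz_S$ for the restriction of $\bz\in\R^N$ to $S\subset\cJ$, and set
$$
C(s;\alpha):=\bigcup_{S\subset\cJ,\ \#(S)=s}\bigl\{\bz\in\R^N:\|\bz_{S^c}\|_1\le\alpha\sqrt s\,\|\bz_S\|_2\bigr\},
\qquad s_\alpha:=(1+\alpha)^2s>4 .
$$
We use the restricted eigenvalue property of \cite{BRT09} in the form proved in \cite{TW}, where the inequality is strict (and $\bz=\bm 0$ is tacitly excluded).

\begin{definition}[Restricted eigenvalue property]
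The matrix $\bA$ has this property, for the order $s$ and the parameters $(\alpha,\delta)$, when
\begin{equation}\label{REP}
\|\bA\bz\|_2^2>(1-\delta)\|\bz\|_2^2\qquad\text{for all nonzero }\bz\in C(s;\alpha).
\end{equation}
\end{definition}

This property gives uniform recovery. Indeed, if $\bc$ is supported in a set $S$ of size $s$ and $\bc+\bz$ solves \eqref{l1}, then $\bA\bz=\bm 0$ and $\|\bz_{S^c}\|_1\le\|\bz_S\|_1\le\sqrt s\,\|\bz_S\|_2$, so \eqref{REP} forces $\bz=\bm 0$. Error bounds for noisy data can be found in \cite[Section 2]{TW}.

We will verify \eqref{REP} through the following criterion, cf.\ \cite[Lemma 10.1]{vdGB09}. Here $(I_{jk})$ is the identity matrix.

\begin{lemma}\label{lem:gram}
If $\bG\in\R^{N\times N}$ satisfies $|G_{jk}-I_{jk}|<\delta/s_\alpha$ for all $j,k\in\cJ$, then
$$
\bigl|\bz^\top\bG\bz-\|\bz\|_2^2\bigr|<\delta\|\bz\|_2^2\qquad\text{for all nonzero }\bz\in C(s;\alpha).
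$$
\end{lemma}

\begin{proof}
The left side is less than $(\delta/s_\alpha)\|\bz\|_1^2$. For a set $S$ as in the definition of $C(s;\alpha)$, we have $\|\bz\|_1=\|\bz_S\|_1+\|\bz_{S^c}\|_1\le(1+\alpha)\sqrt s\,\|\bz_S\|_2\le\sqrt{s_\alpha}\,\|\bz\|_2$.
\end{proof}

\section{Restricted eigenvalue property for Legendre systems}\label{sec:main}

Bernstein's inequality, in the sharp form of \cite{AH81,Lor83}, states that the univariate Legendre polynomials, normalized as above, satisfy $|L_n(t)|\le(2/\sqrt\pi)(1-t^2)^{-1/4}$ for all $n\ge0$ and $|t|<1$. Taking products gives the envelope bound
\begin{equation}\label{envelope}
|L_j(\by)|\le\Omega(\by):=\prod_{r=1}^d\frac{2/\sqrt\pi}{(1-y_r^2)^{1/4}},
\qquad \by=(y_1,\dots,y_d)\in\cU,\quad j\in\mathbb N_0^d .
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $0<\gamma<1$ and $q:=\log(6s_\alpha/\delta)$. If
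\begin{equation}\label{complexity}
m\ge12\,\frac{s_\alpha^2}{\delta^2}\,(16q)^d\log\Bigl(\frac{2N^2}{\gamma}\Bigr),
\end{equation}
then the matrix $\bA$ in \eqref{defA} satisfies \eqref{REP} with probability at least $1-\gamma$.
\end{theorem}

Parts (i) and (ii) of the next statement are Theorems 3.2 and 4.2 of \cite{TW}, with a value supplied for their universal constant $C$. Deducing them is only a matter of comparing the conditions on $m$.

\begin{corollary}[Tran and Webster]\label{cor:TW}
Let $C\ge1728$, and let $\gamma,\gamma_0>0$ with $\gamma+\gamma_0<1$. In each of the following cases, $\bA$ satisfies \eqref{REP} with probability greater than $1-(\gamma+\gamma_0)$.
\begin{enumerate}
\item[(i)] $d=1$ and, with $\ell:=\log(s_\alpha/\delta^{3/2})$,
\begin{equation}\label{TW1}
m\ge Cs_\alpha^2\max\Bigl\{\frac{\ell^2\log^2(2N)}{\delta^{12}\gamma_0},\ \
\frac{\ell^{3/2}\log(2N)}{\delta^{15/2}},\ \
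\frac{\ell}{\delta^4}\log\Bigl(\frac{\ell}{\gamma\delta}\Bigr)\Bigr\}.
\end{equation}
\item[(ii)] $d\ge1$ and, with $\ell:=\log(C_{d,4}s_\alpha^{3/2}/\delta^2)$ and $b:=\log\bigl((\pi/4)^d\sqrt{m/\gamma_0}\bigr)$,
\begin{equation}\label{TWd}
\begin{aligned}
m\ge s_\alpha^2\max\Bigl\{&\frac{C_{d,1}}{\delta^{12}\gamma_0}\,\ell^2\log^2(2N)\,b^{4d-4},\\
&\frac{C_{d,2}}{\delta^{15/2}}\,\ell^{3/2}\log(2N)\log^{d-1}\bigl(C(\pi/4)^dm\bigr),\\
&\frac{C_{d,3}}{\delta^4}\,\ell\log\Bigl(\frac{\ell}{\gamma\delta}\Bigr)\log^{d-1}(C\pi^dm)\Bigr\},
\end{aligned}
\end{equation}
where (with $0^0=1$)
\begin{align*}
C_{d,1}&=C\Bigl(\frac4\pi\Bigr)^{4d},&
C_{d,2}&=\frac{C(d+1)}{\sqrt{(d-1)!}}\Bigl(\frac{64\sqrt2}{\pi^2}\Bigr)^d,\\
C_{d,3}&=\frac{C(d+1)}{(d-1)!}\Bigl(\frac4\pi\Bigr)^{2d},&
C_{d,4}&=\frac{C(d+1)(d-1)^{d-1}}{(d-1)!}\cdot\frac{2^{4d}}{\pi^{3d/2}}.
\end{align*}
\end{enumerate}
\end{corollary}

The theorem is proved in Section \ref{subsec:proof} and the corollary in Section \ref{subsec:cor}, after two short lemmas.

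\subsection{Supporting lemmas}

The first lemma bounds the moments of $\Omega$ of order just below four.

\begin{lemma}\label{lem:moment}
If $q\ge1$ and $p=2-1/q$, then $\E\,\Omega^{2p}\le(4q)^d$.
\end{lemma}

\begin{proof}
The integral factors over the coordinates. Since $(4/\pi)^p\le2$ and $1-t^2\ge1-t$ on $[0,1]$,
\[
\E\,\Omega^{2p}=\Bigl(\Bigl(\frac4\pi\Bigr)^p\int_0^1(1-t^2)^{-p/2}\,dt\Bigr)^d
\le\Bigl(2\int_0^1(1-t)^{-1+\frac1{2q}}\,dt\Bigr)^d=(4q)^d.\qedhere
\]
\end{proof}

The second lemma controls both the fluctuation of a truncated variable and the bias caused by the truncation.

\begin{lemma}\label{lem:exp}
If $|x|\le u$ and $1\le p\le2$, then $\exp\bigl(x\,\mathbf 1_{\{u\le1\}}\bigr)\le1+x+u^p$.
\end{lemma}

\begin{proof}
If $u\le1$, then $e^x\le1+x+x^2\le1+x+u^p$. If $u>1$, the left side equals $1$, and $x+u^p\ge x+u\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proof}

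\textbf{Step 1:} we choose the truncation level. Set
$$
\eps:=\frac{\delta}{s_\alpha}=6e^{-q},\qquad p:=2-\frac1q,\qquad\lambda:=\frac{\eps}{6(16q)^d}.
$$
As $q>\log24>3$, we have $16q\le4^q$, and so $\lambda^{-1/q}=e\,(16q)^{d/q}\le3\cdot4^d$. By Lemma \ref{lem:moment},
\begin{equation}\label{small}
\E(\lambda\Omega^2)^p\le\lambda^2\lambda^{-1/q}(4q)^d\le3\lambda^2(16q)^d=\lambda\eps/2.
\end{equation}
Let $w$ be the indicator function of the set $\{\by\in\cU:\lambda\Omega^2(\by)\le1\}$, and define the truncated Gram matrix $\bG$ by
$$
G_{jk}:=\frac1m\sum_{i=1}^mw(\by_i)L_j(\by_i)L_k(\by_i),\qquad j,k\in\cJ.
$$

\noindent\textbf{Step 2:} we estimate the entries of $\bG$. Let $f$ be one of the at most $2N^2$ functions $\pm L_jL_k$, so that $|f|\le\Omega^2$ by \eqref{envelope}. Apply Lemma \ref{lem:exp} with $x=\lambda f(\by)$ and $u=\lambda\Omega^2(\by)$, integrate, and use \eqref{small}:
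$$
\E\,e^{\lambda wf}\le1+\lambda\,\E f+\lambda\eps/2\le\exp\bigl(\lambda\,\E f+\lambda\eps/2\bigr).
$$
Markov's inequality and the independence of the samples give
$$
\Prob\Bigl(\frac1m\sum_{i=1}^mw(\by_i)f(\by_i)\ge\E f+\eps\Bigr)
\le e^{-m\lambda(\E f+\eps)}\bigl(\E\,e^{\lambda wf}\bigr)^m
\le e^{-m\lambda\eps/2}\le\frac{\gamma}{2N^2},
$$
where the last inequality is exactly \eqref{complexity}. By orthonormality, $\E(L_jL_k)=I_{jk}$. A union bound over $f$ therefore shows that, with probability at least $1-\gamma$,
\begin{equation}\label{entries}
|G_{jk}-I_{jk}|<\eps\qquad\text{for all }j,k\in\cJ.
\end{equation}

\noindent\textbf{Step 3:} we return to $\bA$. When \eqref{entries} holds, the bound $w\le1$ and Lemma \ref{lem:gram} give, for every nonzero $\bz\in C(s;\alpha)$,
$$
\|\bA\bz\|_2^2\ge\frac1m\sum_{i=1}^mw(\by_i)\Bigl(\sum_{j\in\cJ}z_jL_j(\by_i)\Bigr)^2
=\bz^\top\bG\bz>(1-\delta)\|\bz\|_2^2 .
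$$
This is \eqref{REP}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:TW}}\label{subsec:cor}

We check \eqref{complexity} with $\gamma_0$ in place of $\gamma$. Theorem \ref{thm:main} then gives \eqref{REP} with probability at least $1-\gamma_0>1-(\gamma+\gamma_0)$. Since $\log(2N)>2/3$,
$$
\log(2N^2/\gamma_0)\le2\log(2N)+\gamma_0^{-1}-1\le2\gamma_0^{-1}\log(2N)\le3\gamma_0^{-1}\log^2(2N).
$$
It is thus enough to show that
\begin{equation}\label{enough}
m\ge36\,(16q)^d\,\frac{s_\alpha^2\log^2(2N)}{\delta^2\gamma_0}.
\end{equation}

In case (i), $\ell>1$ and $q\le\ell+\log6\le3\ell$. Hence $36\cdot16q\le C\ell^2$, and the first term of \eqref{TW1} gives \eqref{enough}.

In case (ii), $C_{d,4}\ge C$, so $\ell\ge q>3$. Moreover, $\log^{d-1}(C\pi^dm)\ge d^{d-1}\ge(d-1)!$. The third term of \eqref{TWd} therefore gives $m\ge C(4/\pi)^{2d}s_\alpha^2/\delta^2$. It follows that $b\ge\log(\sqrt C\,s_\alpha/\delta)\ge q$, and so $b^4\ge q^4\ge16q$. Consequently,
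$$
C_{d,1}\,\ell^2\,b^{4d-4}\ge Cq\,(16q)^{d-1}\ge36\,(16q)^d,
$$
and the first term of \eqref{TWd} gives \eqref{enough}. \hfill$\square$

\section{Concluding remarks}\label{sec:conclusion}

The recovery theorems of Tran and Webster follow from orthonormality and one moment bound for the envelope. Rows are deleted only in the analysis; the matrix $\bA$ and the program \eqref{l1} use every sample. The argument also bears on two other points raised in \cite{TW}.

\begin{remark}[Selected sample sets]
Let $E$ be any event of probability at least $1-\gamma_0$, for example the event that the sample set is preferable in the sense of \cite{TW}. If \eqref{complexity} holds with $(1-\gamma_0)\gamma$ in place of $\gamma$, then the conditional probability that \eqref{REP} fails, given $E$, is at most $\gamma$. This is the counterpart of \cite[Propositions 3.3 and 4.3]{TW} under our sample condition.
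\end{remark}

\begin{remark}[Restricted isometry]
The introduction of \cite{TW} expresses doubt that an upper bound on $\|\bA\bz\|_2$ can be proved without bounding the degree. Our proof gives one whenever no row is deleted. Take $d=1$, assume \eqref{complexity}, and replace $\lambda$ by $\lambda':=2\log(2N^2/\gamma)/(m\eps)\le\lambda$. Since $p>1$, we still have $\E(\lambda'\Omega^2)^p\le\lambda'\eps/2$, so Step 2 is unchanged. A sample $y$ is deleted only if $1-|y|\le1-y^2<(4\lambda'/\pi)^2$, which has probability at most $2(\lambda')^2$. Thus, with probability at least
$$
1-\gamma-\frac{8s_\alpha^2\log^2(2N^2/\gamma)}{\delta^2m},
$$
both \eqref{entries} and $\bG=\bA^\top\bA$ hold. Lemma \ref{lem:gram} then gives $\bigl|\|\bA\bz\|_2^2-\|\bz\|_2^2\bigr|\le\delta\|\bz\|_2^2$ on $C(s;\alpha)$, and in particular for all $s$-sparse $\bz$.
\end{remark}

\end{document}
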